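# False multipliers of Lipschitz marginal functions: what a change of smooth program can remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate subdifferential of a Lipschitz marginal function is estimated from above by limits of Lagrange multipliers along minimizing nets. We ask whether the excess can be removed by passing to another smooth program with the same marginal function. In every Banach space, any weak\* closed convex set of false multipliers can be removed. In dimension at least two, a weak\* compact set can be removed for every Lipschitz function whose subdifferential misses it only if it is convex. For the distance to a letter T, the subdifferential at the junction is two segments, while the least possible area of the estimate is $4\sqrt2-5$. For $n\ge2$ we construct 1-Lipschitz functions on $\mathbb R^n$ whose subdifferential is Lebesgue null at every point, while the estimate of every smooth program fills nearly all of the unit ball at every point.

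**Key words.** marginal function, approximate subdifferential, Lagrange multiplier, mountain pass.

**AMS Subject Classifications.** 49J52, 90C31, 58E05.

**Abbreviated title.** False multipliers of marginal functions

## Introduction.

Lagrange multipliers are the usual means of estimating the subdifferential of a marginal function
$$m(x):=\inf\{g(x,y):y\in G(x)\}.$$
Allali [1] gave such an estimate for Lipschitz $m$ in Banach spaces, without requiring the infimum to be attained. It is an inclusion $\partial_Am(\bar x)\subset\Lambda(\bar x)$, where $\Lambda(\bar x)$ consists of limits of multipliers at almost optimal points. The left side depends only on $m$, whereas the right side depends on the program.

Once attainment is dropped, every Lipschitz function is locally the marginal function of a program with smooth data. So we can fix $m$ and vary the program. *Is a false multiplier a defect of the program, or is it forced by $m$?*

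The answer is governed by convexity. No single false multiplier is forced, and any weak\* closed convex set of them can be removed (Theorem 2.1). But in dimension at least two it may be impossible to remove two of them together, and among weak\* compact sets only the convex ones can always be removed (Theorem 2.2). The obstruction occurs for every piecewise affine function that is not convex near a strict local minimizer (Theorem 2.3). We compute it exactly in a simple example (Theorem 2.4), and show that it can be nearly maximal at all points (Theorem 2.5). It does not occur on the line (Proposition 2.6).

The earlier estimates and exactness criteria known to us concern a given program. See [8, 13, 15, 17], the directional refinements in [2], and the definable theory in [3, 14]. Our lower bounds hold for all smooth programs at once, with any Banach space of decision variables, whether or not the infimum is attained.

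## 1. Preliminaries

Throughout, $X$ is a Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $\mathcal F(X)$ is the family of finite dimensional subspaces of $X$. Products of spaces carry the sum norm, and $|\cdot|$ is the Euclidean norm of $\mathbb R^n$. We write $\sigma_A$ for the support function of $A$.

For $f$ Lipschitz near $\bar x$, Ioffe's approximate subdifferential [9] is
$$\partial_Af(\bar x)=\bigcap_{L\in\mathcal F(X)}\limsup_{x\to\bar x}\partial^-f_{x+L}(x).\tag{1.1}$$
Here $\partial^-$ is the Dini subdifferential, $f_{x+L}$ equals $f$ on $x+L$ and $+\infty$ elsewhere, and limits are weak\* limits of nets.

In $\mathbb R^n$ this is Mordukhovich's limiting subdifferential, and its convex hull is Clarke's $\partial_Cf(\bar x)$. There we use the sum rule and two more standard facts [16]:

- A Dini subgradient of a finite minimum is a Dini subgradient of each active function.
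- If continuous functions $f_k$ converge uniformly to $f$, every element of $\partial_Af(x)$ is a cluster point of elements of $\partial^-f_k(x_k)$ with $x_k\to x$.

A **smooth program** $P$ consists of Banach spaces $Y,Z$, a closed convex set $Q\subset Z$, and $C^1$ maps $g:X\times Y\to\mathbb R$ and $\Phi:X\times Y\to Z$ satisfying Robinson's condition
$$0\in\operatorname{int}\big(\Phi(z)+\Phi'(z)(X\times Y)-Q\big)\quad\text{for all }z=(x,y)\in M:=\Phi^{-1}(Q).$$
It **represents** $m$ near $\bar x$ if $m(x)=\inf\{g(x,y):(x,y)\in M\}$ for $x$ near $\bar x$. Thus $M=\operatorname{Gr}G$. The class includes nonlinear and conic programs under the usual constraint qualifications.

Let $T(z)=\Phi'(z)^{-1}T_Q(\Phi(z))$ be the tangent cone to $M$, and let $N(z)$ be its polar, which is also the approximate normal cone. For $p\in X^*$ put
$$\operatorname{res}(z,p):=d\big((p,0)-g'(z),N(z)\big)=\sup\{p(v_X)-g'(z)v:\ v\in T(z),\ \|v\|\le1\},$$
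where $v_X$ is the $X$-component of $v$. Let $\Lambda^\varepsilon$ be the set of those $p$ for which some $z=(x,y)\in M$ satisfies
$$\|x-\bar x\|<\varepsilon,\qquad g(z)<m(\bar x)+\varepsilon,\qquad\operatorname{res}(z,p)<\varepsilon .$$
The **multiplier set** is
$$\Lambda_P(\bar x):=\bigcap_{\varepsilon>0}\overline{\Lambda^\varepsilon}^{\,w^*}.$$

When $g$ depends only on $y$, this is the set of limits in [1, Theorem 2.1]. We omit the convergence of the decision variables stated there, since it would force attainment. For finite dimensional programs whose almost optimal points stay bounded, it is the classical set of $x$-gradients of the Lagrangian over all solutions and multipliers.

Part (ii) of the next proposition is the estimate of [1] for smooth data. We include a proof for completeness.

**1.1 Proposition.** *Let $P$ be a smooth program.*

*(i) For $z_0\in M$ and $v\in T(z_0)$ there is a continuous map $H$, from a neighborhood of $(z_0,0)$ in $M\times\mathbb R_+$ into $M$, such that $H(z,0)=z$ and $H(z,t)=z+tv+o(t)$ as $(z,t)\to(z_0,0)$.*

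*(ii) If $P$ represents a Lipschitz function $m$ near $\bar x$, then $\partial_Am(\bar x)\subset\Lambda_P(\bar x)$.*

**Proof.** (i) Put $A=\Phi'(z_0)$ and $W(\zeta)=\{w:\zeta+Aw\in Q\}$. By the Robinson–Ursescu theorem [4], near $\Phi(z_0)$ the map $W$ is lower semicontinuous and $d(0,W(\zeta))\le\kappa\,d(\zeta,Q)$ for some $\kappa>0$. The map
$$\zeta\mapsto\{w\in W(\zeta):\|w\|\le2\kappa\,d(\zeta,Q)\}$$
is then lower semicontinuous with nonempty closed convex values. Michael's theorem gives a continuous selection $w(\zeta)$.

Since $\Phi$ is $C^1$, the map $z\mapsto z+w(\Phi(z))$ at least halves $d(\Phi(z),Q)$ near $z_0$. Its iterates converge uniformly near $z_0$ to a continuous map $\pi$ into $M$, with $\|\pi(z)-z\|\le4\kappa\,d(\Phi(z),Q)$.

Given $\varepsilon>0$, choose $\tau>0$ and $q\in Q$ with $\|Av-\tau(q-\Phi(z_0))\|<\varepsilon$. For $z\in M$ near $z_0$ and small $t$, the point $\Phi(z)+t\tau(q-\Phi(z))$ lies in $Q$ and is within $2\varepsilon t$ of $\Phi(z+tv)$. Hence $H(z,t)=\pi(z+tv)$ is as required.

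(ii) Fix $p\in\partial_Am(\bar x)$, $L\in\mathcal F(X)$ and a small $\varepsilon>0$. By (1.1), some $a$ with $\|a-\bar x\|<\varepsilon$ is a local minimizer of $m-p+\varepsilon\|\cdot-a\|$ on $a+L$. For large $\kappa$, it therefore minimizes $m+\chi$ on a ball $a+rB$, where
$$\chi=-p+\varepsilon\|\cdot-a\|+\kappa\,d(\cdot,a+L).$$
Take $0<\delta<r$ and a point of $M$ over $a$ at which $g<m(a)+\delta^2$. Ekeland's principle gives $z=(x,y)\in M$, with $\|x-a\|\le\delta$ and $g(z)\le m(a)+O(\delta)$, that locally minimizes $g+\chi+\delta\|\cdot-z\|$ on $M$. By (i),
$$g'(z)v+\chi'(x;v_X)+\delta\|v\|\ge0\quad\text{for all }v\in T(z).$$
The convex sum rule yields $q\in-\partial\chi(x)\subset p+\varepsilon B^*+L^\perp$ with $\operatorname{res}(z,q)\le\delta$. As $\delta$, $\varepsilon$ and $L$ are arbitrary, $p\in\Lambda_P(\bar x)$. ∎

We call $P$ **exact** at $\bar x$ if equality holds in (ii). A set $C\subset X^*$ is **removable** for $m$ at $\bar x$ if some smooth program representing $m$ near $\bar x$ has $\Lambda_P(\bar x)\cap C=\emptyset$.

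In $\mathbb R^n$, mollification produces programs. In particular, one can always achieve $\Lambda_P(\bar x)\subset\partial_Cm(\bar x)$.

**1.2 Proposition.** *Let $m$ and countably many functions $f_j$ be Lipschitz on a ball around $\bar x\in\mathbb R^n$, with $m=\inf_jf_j$ there. Let $K$ be closed. Suppose that for each $\varepsilon>0$ there is a neighborhood of $\bar x$ on which $\partial_Cf_j\subset K+\varepsilon B$ for all $j$. Then some smooth program representing $m$ near $\bar x$ has $\Lambda_P(\bar x)\subset K$.*

**Proof.** Index the functions by $\mathbb Z$, repeating each infinitely often, and put $\varepsilon_j=1/(1+|j|)$. Mollification gives $g_j\in C^\infty(\mathbb R^n)$ such that, on a fixed smaller ball, $f_j+\varepsilon_j\le g_j\le f_j+2\varepsilon_j$ and each $(x,\nabla g_j(x))$ is within $\varepsilon_j$ of the graph of $\partial_Cf_j$.

Choose a smooth $g$ on $\mathbb R^n\times\mathbb R$ with $g(x,j)=g_j(x)$, and minimize it subject to $\sin\pi y=0$. This represents $m$, and $\operatorname{res}((x,j),p)=|p-\nabla g_j(x)|$. If $x\to\bar x$ and $g_j(x)\to m(\bar x)$, then $\varepsilon_j\to0$, so $d(\nabla g_j(x),K)\to0$. ∎

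Our lower bounds use a deformation theorem. The *weak slope* of a continuous function $u$ at a point $z$ of a metric space $W$ is the supremum of those $c\ge0$ for which a continuous map $H$, from a neighborhood of $(z,0)$ in $W\times\mathbb R_+$ into $W$, satisfies
$$d(H(z',t),z')\le t,\qquad u(H(z',t))\le u(z')-ct.\tag{1.2}$$
Corvellec, Degiovanni and Marzocchi [6, Theorem 2.11] proved the following. *If $W$ is complete, $F\subset W$ is closed, and the weak slope exceeds $c>0$ at all points within distance $r$ of $F$, then some continuous map $F\times[0,r]\to W$ satisfies (1.2).*

We say that $m$ has *semiderivative* $\psi$ at $\bar x$ if $\psi$ is positively homogeneous and $m(\bar x+x)=m(\bar x)+\psi(x)+o(\|x\|)$. The following obstruction is the key to all our lower bounds.

**1.3 Proposition.** *Let a smooth program $P$ represent near $\bar x$ a Lipschitz function with semiderivative $\psi$ at $\bar x$. Let $C_1,C_2\subset X^*$ be nonempty, norm compact, convex and disjoint from $\Lambda_P(\bar x)$. Put $f_i(x)=\min_{p\in C_i}p(x)$. If $f_1\le f_2$ on $\{\psi<f_1\}$, then every connected component of $\{\psi<f_2\}$ meets $\{\psi<f_1\}$.*

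**Proof.** Take $\bar x=0$ and $m(0)=0$, and put $u_i(z)=g(z)-f_i(x)$. By compactness, $C_1\cup C_2$ misses some $\Lambda^\varepsilon$.

Let $z\in M$ satisfy $\|x\|<\varepsilon$ and $g(z)<\varepsilon$. For each $i$, the minimax theorem gives $v\in T(z)$ with $\|v\|\le1/2$ and $g'(z)v-p(v_X)\le-\varepsilon/3$ for all $p\in C_i$. The map of Proposition 1.1(i) then satisfies (1.2) for $u_i$, with constant $\varepsilon/4$, near $(z,0)$. In particular it preserves sublevel sets of $u_i$.

Choose $r>0$ so that $\|x\|\le2r$ and $u_i(z)\le r$ imply $\|x\|<\varepsilon$ and $g(z)<\varepsilon$. Apply the deformation theorem in $W_i=\{z\in M:u_i(z)\le r\}$ to $F_i=\{z\in W_i:\|x\|\le r\}$. We obtain maps $\eta_i:F_i\times[0,r]\to M$ satisfying (1.2) for $u_i$ with $c=\varepsilon/5$.

By homogeneity, a given component of $\{\psi<f_2\}$ contains a ray $\{\tau a:\tau>0\}$ with $\psi(a)-f_2(a)=-2$. For small $\tau>0$ choose $z_0=(\tau a,y_0)\in M$ with $u_2(z_0)\le-\tau$. All constants below are independent of $\tau$. We have $|u_1-u_2|=O(\|x\|)$. Also, since $g\ge m$ on $M$, for small $\tau$
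$$z\in M,\quad\|x\|=O(\tau),\quad u_i(z)\le-\tau\quad\Longrightarrow\quad\psi(x)<f_i(x).\tag{1.3}$$

Following $\eta_1(z_0,\cdot)$ for a time $O(\tau)$ gives a path $\gamma$ from $z_0$ to a point $z_1=(x_1,y_1)$ with $u_1(z_1)\le-\tau$. By (1.3), $\psi(x_1)<f_1(x_1)$. The hypothesis now gives $u_2(z_1)\le u_1(z_1)\le-\tau$.

Along $\gamma$ we have $\|x\|=O(\tau)$ and $u_2\le O(\tau)$. Hence $\gamma$ lies in $F_2$, and $\eta_2(\gamma,t)$ lies in $\{u_2\le-\tau\}$ for some $t=O(\tau)$. Adding the $\eta_2$-trajectories of the two endpoints, we obtain a path from $z_0$ to $z_1$ on which $u_2\le-\tau$ and $\|x\|=O(\tau)$. By (1.3), its projection joins $\tau a$ to $x_1$ within $\{\psi<f_2\}$. ∎

**1.4 Corollary.** *Let a smooth program $P$ represent near $\bar x\in\mathbb R^n$ a Lipschitz function with semiderivative $\psi=\min(\sigma_A,\sigma_S)$ at $\bar x$, where $A,S$ are nonempty compact convex sets. If*
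$$q\in\operatorname{co}(A\cup S)\setminus A\quad\text{and}\quad p\in A\cap\operatorname{co}(S\cup\{q\}),\tag{1.4}$$
*then $\Lambda_P(\bar x)$ contains $p$ or $q$.*

**Proof.** Since $p\in A$, we have $\{\psi<p\}=\{\sigma_S<p\}$. On this set $p\le q$, because $p\le\max(\sigma_S,q)$. So it lies in $\{\sigma_S<q\}$.

Since $q\le\max(\sigma_A,\sigma_S)$, the set $\{\psi<q\}$ is the disjoint union of the open sets $\{\sigma_A<q\}$ and $\{\sigma_S<q\}$. The first is nonempty, as $q\notin A$, and it misses $\{\psi<p\}$. Apply Proposition 1.3 with $C_1=\{p\}$ and $C_2=\{q\}$. ∎

Topology is known to force extra gradients in a different problem. Vichery [18] shows that his homological subdifferential, which can exceed $\partial_Am$, consists of limits of gradients of any smooth uniform approximations of $m$. That obstruction forces individual covectors. By Theorem 2.1 below, it does not carry over to programs.

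## 2. Removable sets of multipliers.

The first two theorems answer the question of the introduction.

**2.1 Theorem.** *Let $m$ be Lipschitz near a point $\bar x$ of a Banach space $X$. Every weak\* closed convex set $C$ disjoint from $\partial_Am(\bar x)$ is removable. In particular,*
$$\partial_Am(\bar x)=\bigcap\{\Lambda_P(\bar x):P\text{ is a smooth program representing }m\text{ near }\bar x\}.\tag{2.1}$$
*The program can be chosen with $g$ linear, $\Phi$ of class $C^\infty$ and $G$ Lipschitz. If $X$ is separable, one can take $Y=\mathbb R^3$.*

These programs satisfy the hypotheses of [1, Corollary 2.3]. The closest earlier result to (2.1) is Ioffe's characterization of the approximate $G$-subdifferential by its calculus rules [10, 11]. The proof starts from the familiar polygonal construction of descent curves; compare [7].

**Proof.** Let $\bar x=0$ and let $k$ be a local Lipschitz constant. Our program will have $\Lambda_P(0)\subset(k+1)B^*$. So we may replace $C$ by its intersection with this ball, or by one point outside the ball if the intersection is empty. Thus $C$ is nonempty and weak\* compact. Put $f(v)=\min_{p\in C}p(v)$ and $\kappa=1+\sup_{p\in C}\|p\|$.

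*Step 1: descent steps.* There are $L\in\mathcal F(X)$, $\varepsilon\in(0,1)$ and $r>0$ such that $m$ is $k$-Lipschitz on $3rB$ and
$$\partial^-m_{x+L}(x)\cap(C+2\varepsilon B^*)=\emptyset\quad\text{for }\|x\|\le3r.\tag{2.2}$$
Otherwise, since $\partial^-m_{x+L}(x)$ decreases as $L$ grows, a weak\* cluster point of counterexamples would lie in $C\cap\partial_Am(0)$.

Let $\|x\|\le2r$ and $0<\delta\le r$. On $L$, the function $v\mapsto m(x+v)-f(v)+\varepsilon\|v\|$ has no local minimizer with $\|v\|<\delta$. Indeed, at such a point the sum rule in $L$ and the Hahn–Banach theorem would contradict (2.2). Minimizing it over $L\cap\delta B$, we get $v\in L$ with
$$\|v\|=\delta,\qquad m(x+v)\le m(x)+f(v)-\varepsilon\delta.$$

*Step 2: smooth curves.* Start at $a\in rB$ and take $N$ such steps with $\delta=r/N$. Interpolating the increments $(v,f(v)-\varepsilon\delta)$ gives a polygonal curve $(h,\varphi):[0,r]\to X\times\mathbb R$ starting at $(a,m(a))$. It satisfies $\varphi\ge m\circ h-(k+\kappa)\delta$, and its velocity lies in the compact convex set
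$$V=\{(v,\tau)\in(L\cap B)\times\mathbb R:\ -\kappa\le\tau\le f(v)-\varepsilon\}.$$
Extend the curve affinely, mollify it, and add a small constant to $\varphi$. For any small $\eta>0$, with $N$ large, this gives a $C^\infty$ curve on $\mathbb R$ with velocity in $V$ such that
$$\|h(0)-a\|\le\eta,\qquad\varphi(0)\le m(h(0))+\eta,\qquad\varphi\ge m\circ h\ \text{ on }[0,r].$$
With $d=\|h(r)-h(0)\|$ we have
$$-kd\le m(h(r))-m(h(0))\le\varphi(r)-\varphi(0)+\eta\le\kappa d-\varepsilon r+\eta.$$
Put $r_1=\varepsilon r/(8(k+\kappa))$. If $\|a\|\le r_1$ and $\eta\le r_1$, then $d\ge4r_1$, and so $\|h(r)\|\ge2r_1$.

Choose one such curve $(h_i,\varphi_i)$ for each pair $i=(a,\eta)$, where $a$ runs through a dense subset of $r_1B$ and $\eta\in\{r_1,r_1/2,r_1/3,\dots\}$.

*Step 3: the program.* Choose points $w_i$ at mutual distances at least $5$ in a Hilbert space $\mathcal H$. If $X$ is separable, take countably many indices and $\mathcal H=\mathbb R$. Let $\beta_i:\mathcal H\to[0,1]$ be $C^\infty$, equal to $1$ for $\|w-w_i\|\le3/2$ and to $0$ for $\|w-w_i\|\ge2$. Put
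$$b(w)=\sum_i\beta_i(w)(2-\|w-w_i\|^2),\qquad(h,\varphi)(w,s)=\sum_i\beta_i(w)\,(h_i(s),\varphi_i(s)).$$
With $y=(w,s,t)\in\mathcal H\times\mathbb R\times\mathbb R$, minimize $t$ subject to
$$b(w)\ge1,\qquad0\le s\le r,\qquad(k+1)\|x-h(w,s)\|\le t-\varphi(w,s).$$
The first constraint says that $\|w-w_i\|\le1$ for some $i$. The last says that $(x-h,t-\varphi)$ lies in a closed convex cone with nonempty interior. Moving $w$ toward $w_i$ and $s$ toward $r/2$, and increasing $t$, makes all the linearized constraints strict. So Robinson's condition holds. Adjusting $t$ alone shows that $G$ is $(k+1)$-Lipschitz.

At a feasible point with $\|x\|\le r_1$,
$$t\ge\varphi_i(s)+(k+1)\|x-h_i(s)\|\ge m(x)+\|x-h_i(s)\|.\tag{2.3}$$
Taking $s=0$, $a\to x$ and $\eta\to0$ shows that the marginal function is $m$ on $r_1B$.

Let $p\in\Lambda^\delta$ with $\delta$ small, witnessed by $z=(x,w,s,t)$. The tangent vectors $(v,0,0,(k+1)\|v\|)$ give $\|p\|\le k+1+(k+2)\delta$. Hence $\Lambda_P(0)\subset(k+1)B^*$.

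By (2.3) and $\|h_i(r)\|\ge2r_1$, we have $s<r$. Therefore $(h_i'(s),0,1,\varphi_i'(s))\in T(z)$, and
$$p(h_i'(s))\le\varphi_i'(s)+(2+\kappa)\delta\le f(h_i'(s))-\varepsilon/2.$$
So the restriction of $p$ to $L$ is at distance at least $\varepsilon/2$ from the restriction of every element of $C$. This condition is weak\* closed, and thus $\Lambda_P(0)\cap C=\emptyset$. Formula (2.1) follows from the case of singletons and Proposition 1.1. ∎

**2.2 Theorem.** *Let $\dim X\ge2$ and let $C\subset X^*$ be weak\* compact. The following are equivalent:*

*(i) $C$ is convex.*

*(ii) $C$ is removable at $0$ for every Lipschitz function $m$ with $\partial_Am(0)\cap C=\emptyset$.*

*If $C$ is not convex, then (ii) fails for a piecewise linear $m$, for which already a two-point subset of $C$ is not removable.*

**Proof.** Theorem 2.1 gives (i)⇒(ii). Suppose $p,q\in C$ and $o\in[p,q]\setminus C$. With $e=q-p$, write $p=o-\alpha e$ and $q=o+\beta e$, where $\alpha,\beta\in(0,1)$.

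Choose $e'\in X^*$ independent of $e$ and so small that $o+[-1,1]e'$ misses $C$. Then choose $R\ge1$ so that $o+\xi_1e+\xi_2e'\notin C$ whenever $|\xi|\ge R/6$. Define
$$\mu(s,t)=\max\big\{\min\{|t|,\,R(2s-|t|)\},\ R(|t|-3s)\big\},\qquad m(x)=o(x)+\mu(e(x),e'(x)).$$

We claim that each Dini subgradient $\xi$ of $\mu$ lies in $\{0\}\times[-1,1]$ or has $|\xi|\ge R/6$.

- Where $|t|<2s$, the function $\mu$ is locally the inner minimum. So $\xi\in\{0\}\times[-1,1]$ or $\xi_1=2R$.
- Near any other nonzero point, $\mu=R\max\{2s-|t|,|t|-3s\}$. Off the rays $|t|=5s/2$, this gives $\xi_1\in\{2R,-3R\}$.
- On those rays and at the origin, $\xi\cdot(2,\pm5)\le\mu(2,\pm5)=-R$ for the appropriate sign. So $|\xi|\ge R/\sqrt{29}$.

Apply (1.1) with subspaces $L$ that $(e,e')$ maps onto $\mathbb R^2$. This gives
$$\partial_Am(0)\subset\{o+\xi_1e+\xi_2e':\xi\in\partial_A\mu(0)\},$$
and so $\partial_Am(0)\cap C=\emptyset$.

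Write $s=e(x)$ and $t=e'(x)$. For $s\le0$ we have $\mu\ge-3Rs\ge-\alpha s$. Hence $\{m<p\}\subset\{s>0,\ \mu<0\}$, and $p\le q$ on this set.

For $|t|\le s$ we have $\mu=|t|$. Hence $\{|t|<\beta s\}$ is a component of $\{m<q\}$, and it misses $\{m<p\}$. By Proposition 1.3, every smooth program representing $m$ near $0$ has $p$ or $q$ in $\Lambda_P(0)$. ∎

The obstruction is not confined to specially built functions.

**2.3 Theorem.** *Let $m:\mathbb R^n\to\mathbb R$ be continuous and piecewise affine with finitely many pieces, and let $\bar x$ be a strict local minimizer. Some smooth program representing $m$ near $\bar x$ is exact at $\bar x$ if and only if $m$ is convex near $\bar x$.*

**Proof.** Sufficiency follows from Proposition 1.2. For necessity, write $m(\bar x+x)=m(\bar x)+\psi(x)$ for small $x$, with $\psi$ piecewise linear and positive off $0$. Suppose $\psi$ is not convex.

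The set $K=\partial_A\psi(0)$ is the union of the finitely many polytopes $\partial^-\psi(a)$, $a\in\mathbb R^n$. It differs from $K_0=\partial^-\psi(0)$. Otherwise $\psi(x)=\nabla\psi(x)\cdot x\le\sigma_{K_0}(x)\le\psi(x)$ almost everywhere, and $\psi$ would be convex.

Among the polytopes not contained in $K_0$, choose $F=\partial^-\psi(a)$ of largest dimension, with $|a|=1$. Each of the others not contained in $K_0$ either lies in $\operatorname{aff}F$ or meets it in a set of smaller dimension. Thus some $p\in F\setminus K_0$ has a neighborhood in which $K$ is contained in $\operatorname{aff}F$. By homogeneity,
$$\operatorname{aff}F\subset\Pi:=\{\xi:\xi\cdot a=2c\},\qquad c:=\psi(a)/2>0.$$

Since $\psi$ is piecewise linear, $\psi\ge p$ near $a$. Put $\ell(x)=a\cdot x-R|x-(a\cdot x)a|$. For large $R$,
$$\psi\ge p\ge c\,\ell\quad\text{on }\{\ell\ge0\}.$$
For $\delta>0$ put
$$C_2=p+\delta\big(a+(RB\cap a^\perp)\big),\qquad C_1=\frac c{c+\delta}\,C_2.$$
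Both sets miss $\Pi$ and shrink to $p$ as $\delta\to0$. So they miss $K$ for small $\delta$.

In the notation of Proposition 1.3, $f_2=p+\delta\ell$ and $f_1=\frac c{c+\delta}f_2$. On $\{\psi<f_1\}$ both are positive, so $f_1\le f_2$ there. The component of $\{\psi<f_2\}$ containing $a$ cannot meet $\{\ell=0\}$. It therefore lies in $\{\ell>0\}$, where $f_1\le p\le\psi$. Consequently every multiplier set meets $C_1\cup C_2$. ∎

We now determine all the minimal multiplier sets in one example. Let $E=(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R_-)$ be a letter T in the plane, and let
$$m(x)=d(x,E)=\max\{x_2,\min\{|x_1|,-x_2\}\}.$$
Then $\partial_Am(0)$ is the cross $\Sigma=[-e_1,e_1]\cup[-e_2,e_2]$.

For $\theta\in[0,1]$, the line through $e_2$ and $\theta e_1$ meets $[e_1,-e_2]$ at $q_\theta=(2\theta,\theta-1)/(1+\theta)$. Put
$$K_\theta=\operatorname{co}\{0,e_2,\theta e_1\}\cup\operatorname{co}\{\theta e_1,e_1,q_\theta\}.$$
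Let $K_{\theta,\theta'}$ be the union of $\Sigma$, $K_\theta$, and the reflection of $K_{\theta'}$ in the vertical axis.

**2.4 Theorem.** *For every smooth program representing $d(\cdot,E)$ near $0$, the set $\Lambda_P(0)$ contains some $K_{\theta,\theta'}$. Each $K_{\theta,\theta'}$ equals $\Lambda_P(0)$ for such a program. In particular, the least possible area of $\Lambda_P(0)$ is $4\sqrt2-5$.*

**Proof.** We have $m=\min(\sigma_A,\sigma_S)$ with $A=\operatorname{co}\{e_1,-e_1,e_2\}$ and $S=[-e_2,e_2]$. The set $\Lambda=\Lambda_P(0)$ is closed and contains $\Sigma$.

Suppose that $\tau\in[0,1)$ and that some point $q$ of the half-open segment $(\tau e_1,q_\tau]$ is not in $\Lambda$. Then Corollary 1.4 gives $\operatorname{co}\{0,e_2,\tau e_1\}\subset\Lambda$. Let $\theta$ be the supremum of these $\tau$, or $0$ if there are none. By closedness, $\Lambda$ contains the upper triangle of $K_\theta$. It also contains $(\tau e_1,q_\tau]$ for $\theta<\tau<1$, and hence the lower triangle. The same argument applies on the left.

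Conversely, fix $\theta,\theta'$. For $\delta>0$ and $x_1\ge0$ put
$$f_\delta(x)=\max\big\{x_2,\ \theta x_1+\delta,\ \min\{x_1,\,q_\theta\cdot x\}\big\}.$$
For $x_1\le0$ use the reflected formula with $\theta'$. On $x_1=0$ the third term is inactive and the two formulas agree.

Since $q_\theta\in[e_1,-e_2]$, we have $f_\delta\ge m$. Where $-x_2\ge|x_1|$ we have $f_\delta\le m+\delta$, and elsewhere $m=|x_2|$. Thus $m$ is the infimum of $|x_2|$ and the functions $f_{1/j}$.

The first and third terms of $f_\delta$ are never active together, because $\theta x_1$ is a convex combination of $x_2$ and $q_\theta\cdot x$. So each $\partial_Cf_\delta(x)$ lies in $\operatorname{co}\{e_2,\theta e_1,-\theta'e_1\}$ or in one of the two lower triangles. Proposition 1.2 gives a program with $\Lambda_P(0)\subset K_{\theta,\theta'}$.

As $\theta$ increases, the area of the upper triangle strictly increases and that of the lower one strictly decreases. So no set $K_{\theta,\theta'}$ contains another, and the first part of the proof forces equality. Finally,
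$$\operatorname{area}K_\theta=\frac\theta2+\frac{(1-\theta)^2}{2(1+\theta)}=(1+\theta)+\frac2{1+\theta}-\frac52\ \ge\ 2\sqrt2-\frac52,$$
with equality at $\theta=\sqrt2-1$. ∎

Borwein, Borwein and Wang [5] showed that the approximate and Clarke subdifferentials can differ almost everywhere. The next theorem gives functions for which no smooth program does appreciably better than Clarke's subdifferential at any point.

**2.5 Theorem.** *Let $n\ge2$ and $0<\varepsilon<1/2$. There is a 1-Lipschitz function $m:\mathbb R^n\to\mathbb R$ such that, at every $x\in\mathbb R^n$:*

*(i) $\partial_Am(x)$ lies in a finite union of spheres and hyperplanes;*

*(ii) for every smooth program $P$ representing $m$ near $x$, the set $(1-\varepsilon)B\setminus\Lambda_P(x)$ has diameter at most $\varepsilon$.*

The diameter bound cannot be replaced by $0$: by (i) and Theorem 2.1, some small ball is always removable.

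**Proof.** *Step 1: finitely many obstructions.* Let $\Delta$ be the compact set of pairs $(p,q)$ in $(1-\varepsilon)B$ with $|p-q|\ge\varepsilon$. Given such a pair, put $A=\{\xi\in B:|\xi-p|\le|\xi-q|\}$. Choose $s,b\in\operatorname{int}B$ so that $s,p,q,b$ are distinct and lie on a line in this order. Let $S$ be the section of $B$ by a hyperplane through $s$ that is transversal to this line and passes very close to $b$.

Then $q$ lies strictly between a point of $S$ near $b$ and a point of $\operatorname{int}A$ near $p$. So $q\in\operatorname{int}\operatorname{co}(A\cup S)$. Together with transversality, this shows that (1.4) holds for all pairs near $(p,q)$.

By compactness there are finitely many functions $\psi_i=\min(\sigma_{A_i},\sigma_{S_i})$ and a number $\tau\in(0,1)$ with the following property:

(∗) For each $(p,q)\in\Delta$ there is $i$ such that (1.4) holds for $\lambda A_i,\lambda S_i$ whenever $1-\tau\le\lambda\le1$.

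Let $\Gamma$ be the union of the unit sphere, the sets $S_i$, and the flat faces of the $A_i$. A Dini subgradient of $\psi_i$ lies in $S_i$ at the origin, and in $S_i$ or the boundary of $A_i$ elsewhere. So it lies in $\Gamma$. Each of the support functions is $C^1$ with unit gradient off a line. Hence $\psi_i$ is $C^1$ with unit gradient on a dense open set.

Call *elementary* the following functions, each with a *slope*:

- $C^1$ functions $f$ with $1-\tau<|\nabla f|<1$, whose slope at $x$ is $|\nabla f(x)|$;
- the functions $c+\lambda\psi_i(\cdot-a)$ with $1-\tau<\lambda<1$, whose slope is $\lambda$.

Call $u$ *admissible* if near every point it is a finite minimum of elementary functions. Say that $u$ *has slopes in $I$ at $x$* if these functions can be chosen with slopes at $x$ in $I$. In that case $\partial^-u(x)\subset I\Gamma$, and $|\nabla u(x)|\in I$ if $u$ is $C^1$ near $x$. Admissible functions are 1-Lipschitz, and are $C^1$ on a dense open set.

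*Step 2: inserting an obstruction.* Let $u$ be admissible and $C^1$ near $a$, and put $\lambda=|\nabla u(a)|$. Take $\delta>0$ with $[\lambda-\delta,\lambda+\delta]\subset(1-\tau,1)$. Let $D$ be any closed ball centered at $a$, so small that $u$ is $C^1$ near $D$ and $\big||\nabla u|-\lambda\big|\le\delta/4$ on $D$. We claim that, for each $i$, there is an admissible function that equals $u$ outside $D$, has slopes in $[\lambda-\delta,\lambda+\delta]$ on $D$, and equals $c+(\lambda-\delta)\psi_i(\cdot-a)$ near $a$ for some constant $c$.

Take $a=0$ and $u(0)=0$. We first create a peak by using slowly twisting maps, as in John [12]. Since $n\ge2$, there are finitely many skew-symmetric matrices $\Omega_j$ with
$$\min_j\nabla u(0)\cdot e^{\Omega_j}x\le-(\lambda-\delta/4)|x|\quad\text{for all }x.$$
Choose a smooth function $\omega$ that equals $1$ near $0$, vanishes beyond half the radius of $D$, and satisfies $t|\omega'(t)|\,\|\Omega_j\|\le\delta/4$ for all $j$. This is possible because $1/t$ is not integrable at $0$.

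The maps $R_j(x)=e^{\omega(|x|)\Omega_j}x$ preserve $|x|$, and their derivatives are within $\delta/4$ of rotations. Hence $v=\min_ju\circ R_j$ is admissible, equals $u$ outside $D$, and has slopes in $[\lambda-\delta/2,\lambda+\delta/2]$ on $D$. Moreover $v(0)=0$, and $v(x)\le-(\lambda-\delta/2)|x|$ on some ball $\rho B\subset D$.

On $\rho B$ replace $v$ by
$$\min\{v,\ (\lambda-\delta)\psi_i-\delta\rho/4\}.$$
The second term is strictly larger on $|x|=\rho$ and strictly smaller at $0$. This proves the claim.

*Step 3: iteration.* List as $(U_k,i_k)$ all pairs consisting of a rational open ball and an index. Start with an admissible linear function $m_0$. Obtain $m_k$ by applying Step 2 to $m_{k-1}$, with index $i_k$, at a new point $a_k\in U_k$, and with $\delta\le2^{-k}$. Put $\lambda_k=|\nabla m_{k-1}(a_k)|$. Choose the ball $D_k$ with radius
$$r_k\le2^{-k}\min\{1,\ d(a_1,D_k)^2,\dots,d(a_{k-1},D_k)^2\}.$$
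The difference $m_k-m_{k-1}$ vanishes outside $D_k$ and is bounded by $2r_k$. Thus $m_k$ converges uniformly to a 1-Lipschitz function $m$, and $|m(x)-m_k(x)|\le2|x-a_k|^2$. So $m$ has semiderivative $\lambda\psi_{i_k}$ at $a_k$, for some $\lambda\in(1-\tau,1)$.

To prove (ii), take $(p,q)\in\Delta$ and choose $i$ by (∗). The points $a_k$ with $i_k=i$ are dense. At those near $x$, Corollary 1.4 puts $p$ or $q$ in $\Lambda_P(a_k)$. By its definition and the continuity of $m$, the map $\Lambda_P$ has closed graph near $x$. Hence $\Lambda_P(x)$ contains $p$ or $q$.

To prove (i), observe that if $m_{j-1}$ has slopes in $I$ at a point, then $m_j$ has slopes in $I+2^{1-j}[-1,1]$ there. Suppose $m_k$ has slopes in a compact set $I$ at $x$. Then all $m_j$ with $j\ge k$ have slopes in $I+3\cdot2^{-k}[-1,1]$ on one neighborhood of $x$. Uniform convergence gives
$$\partial_Am(x)\subset\big(I+3\cdot2^{-k}[-1,1]\big)\Gamma.$$
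If $x$ lies in only finitely many $D_k$, one finite set $I$ works for all large $k$, and $\partial_Am(x)\subset I\Gamma$. Otherwise take a subsequence with $x\in D_k$ and $\lambda_k\to\lambda$. Using $I=\lambda_k+2^{-k}[-1,1]$ gives $\partial_Am(x)\subset\lambda\Gamma$. ∎

The restriction on the dimension in Theorems 2.2 and 2.5 is necessary.

**2.6 Proposition.** *If $m$ is Lipschitz near $\bar x\in\mathbb R$, some smooth program representing $m$ near $\bar x$ is exact at $\bar x$.*

**Proof.** Take $\bar x=0$ and $m(0)=0$. Let $m_+$ and $m_-$ be the odd functions agreeing with $m$ to the right and to the left of $0$, respectively. Put $I_\pm=\partial_Cm_\pm(0)$.

The endpoints of $I_\pm$ are limits of derivatives of $m$. If $p$ is interior to $I_\pm$, then $m'-p$ takes both signs arbitrarily near $0$ on the corresponding side. So $m(x)-px$ has local minimizers tending to $0$. Therefore $I_-\cup I_+\subset\partial_Am(0)$.

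If $I_+$ lies strictly to the left of $I_-$, then $m=\min(m_-,m_+)$ near $0$, and we apply Proposition 1.2 to these two functions. Otherwise, every point in a gap between the intervals is a Dini subgradient at $0$. Then $\partial_Am(0)=\operatorname{co}(I_-\cup I_+)=\partial_Cm(0)$, and we apply Proposition 1.2 to $m$ itself. ∎
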